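# Tight Competitive Ratios for Computational Offloading with Unknown Processing Times and Subadditive Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A scheduler has $n$ tasks of unknown length, $m$ identical local processors, and a remote cloud that runs a task in $\rho$ times its local processing time. It may cancel and restart tasks, and it minimizes the makespan plus the offloading cost. We allow this cost to be any known monotone subadditive function of the offloaded set, and we place no limit on restarts or on the scheduler's own computation. Let $\nu=\max\{16,n/m\}$. We show that the optimal competitive ratio is $\Theta(\log\nu/\log\log\nu)$ for deterministic algorithms and $\Theta(\log\log\nu)$ for randomized algorithms. The upper bounds hold for every $\rho\ge0$. The matching lower bounds are for $\rho=0$, and they hold even if local preemption is free. The ratio is constant when $\rho\ge1/m$, or when the cost is a maximum of additive functions. We also obtain a constant ratio for makespan minimization when any number of unrelated processors with known processing times is added to $m$ identical processors with unknown ones. The main technical result is the randomized lower bound. It uses polynomial secret sharing to construct processing times for which every cheap schedule must identify a secret that cannot be learned cheaply.

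**Index Terms**—Computational offloading, scheduling with rejection, subadditive cost, semi-online algorithms, randomized lower bounds

## 1 Introduction

A scheduler that offloads work to a cloud usually knows what the offloading will cost, but not how much local time it will save. It can find out only by running tasks, which takes time. Champati and Liang [1] formulated this problem with the objective of makespan plus offloading cost. They gave each task its own cost and obtained $O(\sqrt m)$-competitive algorithms based on cancelling and restarting tasks.

Offloading costs are often shared among tasks. Several tasks may need the same data, fit in the same leased instance, or be covered by the same service plan. What these examples have in common is *subadditivity*: offloading two sets together costs no more than offloading them separately. A task then has no price of its own against which its running time can be compared. The scheduler must instead discover a cheap set that contains most of the work.

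We determine how much it costs not to know the processing times in this setting. With $\nu=\max\{16,n/m\}$, our contributions are as follows.

- For every monotone subadditive cost and every $\rho\ge0$, we give a deterministic $O(\log\nu/\log\log\nu)$-competitive algorithm and a randomized $O(\log\log\nu)$-competitive algorithm (Theorem 1).
- We prove that both ratios are optimal for $\rho=0$, for all $n$ and $m$ (Theorems 3 and 4). In particular, no randomized algorithm has a constant ratio. The lower bounds are unconditional.
- We give a deterministic constant ratio when $\rho\ge1/m$, and when the cost is a maximum of additive functions (Theorem 2). The latter class contains the additive costs of [1] and all monotone submodular costs.
- We give a constant ratio for makespan minimization on $m$ identical processors with unknown processing times together with any number of unrelated processors with known processing times (Theorem 5).

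Our subject is the value of information. Unlike the algorithms of [1], ours may restart a task many times, and we do not claim that they run in polynomial time.

Section 2 reviews related work, and Section 3 gives the model. Section 4 collects two preliminary facts. Section 5 presents the algorithm, and Section 6 proves the lower bounds. Section 7 treats known remote processors, and Section 8 concludes.

## 2 Related Work

### 2.1 Offloading and Scheduling with Rejection

For $\rho=0$, offloading is rejection at a penalty. Bartal et al. [2] introduced the makespan-plus-penalty objective, with a task's length revealed when the task arrives. Liu and Li [3] studied the offline problem with submodular penalties. Shmoys, Wein and Williamson [4] used restarts and doubling to handle unknown processing times, and we use both devices.

The closest work is [1], which combines unknown processing times with additive costs. A companion paper [5] considers systems with both known and unknown processors, and its analysis centres on a single unknown processor. We know of no earlier bounds for general subadditive costs with unknown processing times.

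### 2.2 Subadditive Set Functions

Dütting, Kesselheim and Lucier [6] proved an $O(\log\log)$ prophet inequality for subadditive valuations by combining duality with repeated squaring of marginal probabilities. Our randomized algorithm borrows this idea. In their setting, Correa and Cristi [7] later obtained a constant by another method. Theorem 4 shows that no such improvement is possible for offloading.

### 2.3 Sources of the Lower-Bound Techniques

The hard instances contain cover-free families [8] whose members are difficult to learn. Their construction uses several known ideas:

- polynomial secret sharing [9], including its use against a bounded number of evaluations [10];
- Sudan's interpolation argument [11];
- random curves that conceal a point [12];
- pointer chasing, as in query lower bounds [13];
- the coupling of indistinguishable systems due to Maurer, Pietrzak and Renner [14].

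We prove the forms of these tools that we need.

## 3 System Model

### 3.1 Processing and Offloading Cost

A set $\mathcal T$ of at most $n$ tasks is available at time zero. Task $j$ takes time $u_j>0$ on any of $m$ local processors, and time $\rho u_j$ on one remote processor. A local or remote execution may be cancelled, in which case its progress is lost. We write $u(A)=\sum_{j\in A}u_j$, and similarly for other vectors. Logarithms are in base 2.

The offloading cost is a function $f:2^{\mathcal T}\to\mathbb R_{\ge0}$ that vanishes exactly on the empty set and satisfies
$$f(A)\le f(A\cup B)\le f(A)+f(B)\qquad\text{for all }A,B.$$
The *total cost* $\Upsilon$ of a schedule is its makespan plus $f(S)$, where $S$ is the set of tasks ever sent to the remote processor. The problem of [1] is the case $f(S)=\sum_{j\in S}a_j$. We call $f$ *XOS* if it is a maximum of nonnegative additive functions.

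### 3.2 Semi-online Scheduling

The scheduler knows $\mathcal T$, $m$, $\rho$ and $f$. It learns about $u$ only by observing which executions finish. When $\rho=0$, an offloaded task finishes at once and reveals nothing.

Let $\Upsilon^*$ be the optimal total cost when $u$ is known. An algorithm is $c$-competitive if $\mathbb E[\Upsilon]\le c\,\Upsilon^*$ on every instance. The instance is fixed before the algorithm makes its random choices.

## 4 Preliminary Analysis

Let $S^*$ be the set offloaded by an optimal schedule. For every $T\ge\Upsilon^*$,
$$f(S^*)\le T,\quad \rho u(S^*)\le T,\quad u(\mathcal T\setminus S^*)\le mT,\quad u_j\le T\ \ (j\notin S^*).\tag{1}$$
We also use the standard fact that list scheduling finishes by the average load plus the longest task.

An *attempt* is a procedure that receives a guess $T$ and the set of unfinished tasks, and sends at most one batch to the cloud. It has *quality* $\alpha$ if, whenever $T\ge\Upsilon^*$, it finishes all these tasks in expected time at most $\alpha T$ and its batch costs at most $\alpha T$.

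**Proposition 1.** *An attempt of quality $\alpha$ yields a $(30\alpha+1)$-competitive algorithm, which is deterministic if the attempt is.*

*Proof.* Run any task $j$ for at most $f(\{j\})$ time units. This takes time $T_0=\min\{u_j,f(\{j\})\}\le\Upsilon^*$. Then make attempts with guesses $T_0,2T_0,4T_0,\dots$ until all tasks are finished. Abort an attempt when it exceeds time $4\alpha T$, or when it is about to send a batch costing more than $\alpha T$.

By subadditivity, each attempt adds at most $5\alpha T$ to the total cost. Let $\bar T<2\Upsilon^*$ be the first guess that is at least $\Upsilon^*$. From this guess on, Markov's inequality shows that each attempt is aborted with conditional probability at most $1/4$. Hence
$$\mathbb E[\Upsilon]\le T_0+5\alpha\bar T\Big(1+\sum_{i\ge0}2^i4^{-i}\Big)\le(30\alpha+1)\Upsilon^*.\qquad\square$$

Fix a guess $T$ and let $\mathcal F=\{S:f(S)\le T\}$. A set $A$ is *$\varepsilon$-coverable* if some distribution $\mu$ on $\mathcal F$ satisfies $\Pr_{S\sim\mu}[j\notin S]\le\varepsilon$ for every $j\in A$.

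**Lemma 1.** *If $A$ is not $\varepsilon$-coverable, there is a probability vector $p$ on $A$ such that $p(A\setminus S)>\varepsilon$ for every $S\in\mathcal F$.*

*Proof.* Apply the minimax theorem to the game in which one player picks $j\in A$, the other picks $S\in\mathcal F$, and the payoff is $\mathbf 1[j\notin S]$. □

## 5 The Filter-and-Cover Algorithm

### 5.1 Design Consideration

Lemma 1 gives the scheduler two options. If the unfinished tasks are not $\varepsilon$-coverable, it can spread its local effort so that an $\varepsilon$ fraction goes to tasks that the optimum also runs locally. If they are coverable, offloading one random set removes all but an $\varepsilon$ fraction of the optimum's local work in expectation. The scheduler can then afford a much smaller $\varepsilon$ in the next round.

### 5.2 Algorithm Description

**Algorithm 1: Filter$(A,\varepsilon)$**

1. Set $y_j=c_j=0$ for all $j\in A$. All tasks of $A$ are *waiting*.
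2. Whenever a local processor is idle, let $A'$ be the set of waiting tasks.
   - If $A'$ is $\varepsilon$-coverable, go to Step 3.
   - Otherwise take $p$ from Lemma 1 for $A'$. Increase $y$ in direction $p$, possibly by zero, until some $j\in A'$ has $y_j=c_j$.
   - Run $j$ with time limit $\max\{2c_j,T/n\}$. If it does not finish, cancel it, set $c_j$ to this limit, and make it waiting again.
3. Let the running tasks continue for at most $T$ further time units. Cancel and *mark* those that do not finish. Return $A'$.

**Algorithm 2: Filter-and-Cover, one attempt with guess $T$**

1. Let $A$ be the set of unfinished tasks, and let $B=\emptyset$.
2. If $\rho<1/m$, apply one of the following rules. To *select* $S$ means to move $A\cap S$ from $A$ to $B$.
   - **(R)** Let $r=\lceil\log\log\nu\rceil$ and $\varepsilon_k=2^{-2^{k-1}}$. For $k=1,\dots,r$, replace $A$ by Filter$(A,\varepsilon_k)$ and select a set drawn from the corresponding distribution $\mu$.
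   - **(D)** Let $r$ be the least positive integer with $r^r\ge\nu$. Replace $A$ by Filter$(A,1/r)$. Then, $r$ times, select a set in $\mathcal F$ that covers as much of $A$ as possible.
   - **(X)** Set $B=\text{Filter}(A,1/2)$ and $A=\emptyset$.
3. List-schedule $A$ locally, cancelling and marking each task that does not finish within time $T$.
4. Offload $B$ together with all marked tasks.

### 5.3 Competitive Ratio Analysis

**Lemma 2.** *If $T\ge\Upsilon^*$, then Filter$(A,\varepsilon)$ marks only tasks of $S^*$ and takes time at most*
$$2T+\frac{4\,u(A\setminus S^*)}{\varepsilon m}.$$

*Proof.* A marked task has $u_j>T$, so it lies in $S^*$ by (1).

At all times $y_j\le c_j<u_j$. Since $S^*\in\mathcal F$, at least an $\varepsilon$ fraction of each increase of $y$ falls outside $S^*$. Therefore $y(A)\le u(A\setminus S^*)/\varepsilon$.

The time limits of a task start at $T/n$ and double. If it is run more than once, its last limit is at most $2y_j$. Its limits thus sum to at most $T/n+4y_j$. All processors are busy until Step 3 begins, so Step 2 takes time at most $(T+4y(A))/m$. Step 3 adds at most $T$. □

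**Theorem 1.** *For every monotone subadditive $f$ and every $\rho\ge0$, rule (R) gives an $O(\log\log\nu)$-competitive randomized algorithm, and rule (D) gives an $O(\log\nu/\log\log\nu)$-competitive deterministic algorithm.*

*Proof.* By Proposition 1 it suffices to bound the quality of an attempt. Let $T\ge\Upsilon^*$. All marked tasks lie in $S^*$, so together they cost at most $T$.

**Case 1: $\rho\ge1/m$.** By (1), $u(\mathcal T)\le mT+T/\rho\le2mT$. Step 3 of Algorithm 2 takes time at most $3T$. Only tasks of $S^*$ are offloaded, and they take remote time at most $T$. The quality is 4.

**Case 2: $\rho<1/m$.** By (1), $\rho u(\mathcal T)\le T+\rho mT\le2T$. Thus any batch takes remote time at most $2T$. Under either rule, the batch costs at most $(r+1)T$.

Under (R), a given task is still in $A$ after $k$ rounds with probability at most $\varepsilon_1\cdots\varepsilon_k=2\varepsilon_{k+1}$. At the start of round $k+1$ we therefore have $\mathbb E[u(A\setminus S^*)]\le2\varepsilon_{k+1}mT$. By Lemma 2, each round takes expected time at most $10T$. After round $r$ we have $\mathbb E|A|\le2n/\nu\le2m$, so Step 3 takes expected time at most $3T$. The quality is $10r+5$.

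Under (D), Filter takes time at most $(4r+2)T$. Its output is $(1/r)$-coverable, and so is every subset of that output. By averaging, each selection leaves at most a $1/r$ fraction of $A$. At most $n/r^r\le m$ tasks reach Step 3. The quality is $4r+5$, and $r=O(\log\nu/\log\log\nu)$. □

**Theorem 2.** *If $\rho\ge1/m$, or if $f$ is XOS, there is a deterministic $O(1)$-competitive algorithm.*

*Proof.* Case 1 above covers $\rho\ge1/m$. Otherwise use rule (X), and let $T\ge\Upsilon^*$. The set $B$ is $\frac12$-coverable, say by $\mu$. Choose a nonnegative additive function $a\le f$ with $a(B)=f(B)$. Then
$$f(B)=a(B)\le2\,\mathbb E_{S\sim\mu}[a(S)]\le2T.$$
Filter takes time at most $10T$, the batch takes time at most $2T$, and its cost is at most $3T$. The quality is 12. □

## 6 Lower Bounds for the Case of $\rho=0$

Throughout this section $\rho=0$. The algorithm may also preempt local tasks and resume them without loss. Both bounds are trivial for bounded $\nu$, so we assume that $\nu$, and the integer parameter $C$ below, are sufficiently large.

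### 6.1 Deterministic Algorithms

**Theorem 3.** *For $\rho=0$ and all $n$ and $m$, every deterministic algorithm has competitive ratio $\Omega(\log\nu/\log\log\nu)$ over monotone subadditive costs.*

*Proof.* Create $Cm+1$ tasks of each *type* in $\{1,\dots,C^2\}^C$. This uses at most $n$ tasks for a suitable $C=\Theta(\log\nu/\log\log\nu)$. Let $S_i$ consist of the tasks whose type does not contain $i$. Call a set *basic* if it is some $S_i$ or has at most $m$ tasks. Let $f(A)$ be the least number of basic sets covering $A$.

Given any $C$ basic sets, some type is missed by all the $S_i$ among them. The remaining sets cover at most $Cm$ tasks of that type. Hence $f(\mathcal T)>C$.

Run the algorithm until time $C$ without letting any local task finish. Either it offloads every task, or its makespan is at least $C$. In both cases $\Upsilon\ge C$. Let $y_j$ be the local processing that $j$ has received, and set $u_j=y_j+1/n$. These values are consistent with the run.

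We have $y(\mathcal T)\le mC$, and each task is missed by at most $C$ of the $C^2$ sets $S_i$. So $y(\mathcal T\setminus S_i)\le m$ for some $i$. Offload $S_i$ and the at most $m$ other tasks with $y_j>1$, at cost at most 2. List scheduling finishes the rest by time 4. Thus $\Upsilon^*\le6$. □

### 6.2 Design of the Randomized Lower Bound

The preceding adversary reacts to the algorithm. A fixed instance must instead withstand an algorithm that samples tasks to learn its structure.

We will encode a secret in the processing times. The optimum offloads a single basic set, consisting of the very long tasks. Any $C$ basic sets that cover these tasks must include one associated with the correct secret. However, the secret cannot be learned within the available local time.

We reach the number $C$ one step at a time, with a polynomial increase in size at each step. Each step uses the following code. Let
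$$\delta=(2^{14}C)^{-37},$$
and let $q\ge1/\delta$ be a power of two. Put $\mathbb F=\mathbb F_q$, $\mathbb K=\mathbb F_{q^{12}}$ and $V=(\mathbb F\setminus\{0\})\times\mathbb F^{36}$. A *word* is a pair $(G,P)$ with $G:V\to\mathbb K$ and $P\subseteq V$.

The *advantage* of an algorithm between two distributions is the absolute difference between its probabilities of outputting 1. All algorithms may be adaptive.

**Proposition 2.** *There are distributions $\mathcal W_0,\mathcal W_1$ on words with the following properties.*

- **(W1)** *Always $|P|\le|V|/q^3$.*
- **(W2)** *Let $(G^*,P^*)$ be in the support of $\mathcal W_\beta$. Let $(G^1,P^1),\dots,(G^k,P^k)$ be in the support of $\mathcal W_{1-\beta}$, where $1\le k\le C$. Then some $v\in(\bigcup_iP^i)\setminus P^*$ has $G^i(v)\ne G^*(v)$ for every $i$.*
- **(W3)** *An algorithm that reads at most $\delta|V|$ values of $G$ and makes at most $q^{35}$ membership tests in $P$ has advantage at most $1/q$ between $\mathcal W_0$ and $\mathcal W_1$.*

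We prove this proposition in Section 6.3 and turn it into a scheduling instance in Sections 6.4 and 6.5.

### 6.3 Construction of the Code

#### 6.3.1 A Table of Pointers

Let $h=q^8$ and $R=2q^4+1$. Fix a set $\mathcal X\subset\mathbb K$ of size $q^9$, and distinct points $a_1,\dots,a_R\in\mathbb K\setminus\mathcal X$. The *entries* are the elements of $\mathcal E=\mathcal X\times\mathbb K$, so $|\mathcal E|=q^{21}$.

Choose $F\in\mathbb K[X,Y]$ uniformly subject to $\deg_XF\le2h$ and $\deg_YF\le R$. Define
$$z_1=0,\qquad z_{i+1}=F(a_i,z_i)\quad(1\le i<R).$$
The *bit* of $F$ is the image of $z_R$ under a fixed balanced map $\mathbb K\to\{0,1\}$. The polynomials $F(a_i,Y)$ are independent and uniform, so the bit is uniform.

Let $g$ be the polynomial of degree less than $R$ with $g(a_i)=z_i$ for all $i$. Put $\mathcal E(F)=\{(x,g(x)):x\in\mathcal X\}$.

**Lemma 3.** *Suppose that $F^1,\dots,F^k$, where $1\le k\le C$, all have the bit opposite to that of $F^*$. Then some $e\in(\bigcup_i\mathcal E(F^i))\setminus\mathcal E(F^*)$ has $F^i(e)\ne F^*(e)$ for every $i$.*

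*Proof.* The sequences $z^i$ and $z^*$ start together and end differently. Let $s_i<R$ be the length of their common prefix. Then $F^i$ and $F^*$ differ at $(a_{s_i},z^*_{s_i})$.

Renumber so that $s_1$ is largest. Then $g^1(a_{s_i})=z^*_{s_i}$ for every $i$. Consequently each polynomial $(F^i-F^*)(X,g^1(X))$ is nonzero. Its degree is at most $2h+R(R-1)\le7q^8$. The polynomial $g^1-g^*$ is also nonzero.

Together these polynomials have at most $(7C+1)q^8<|\mathcal X|$ roots. Take $x\in\mathcal X$ that is a root of none of them, and set $e=(x,g^1(x))$. □

**Lemma 4.** *An algorithm that reads $F$ at no more than $2q^{12}$ entries has advantage at most $9/q^4$ between the two distributions of $F$ conditioned on its bit.*

*Proof.* We may assume that the algorithm is deterministic. Divide its reads into $R-1$ rounds of at most $h$ reads. Disclose $z_{i+1}$ after round $i$, for $i<R-1$. This can only help it. Conditional on what it has seen, $F$ is uniform on an affine space.

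Let $Z_i$ consist of the entries read before round $i$ and the points $(a_j,z_j)$ with $j<i$. Since $|Z_i|<(h+1)(R+1)$, some nonzero polynomial $Q_i$ with $\deg_XQ_i\le h$ and $\deg_YQ_i\le R$ vanishes on $Z_i$. No point of $Z_i$ has first coordinate $a_i$. After dividing by a power of $X-a_i$, we may therefore assume that $Q_i(a_i,Y)$ is nonzero. We choose $Q_i$ as a function of $Z_i$, with $Q_1=1$. Note that $Z_i$ is determined before $z_i$ is disclosed.

Call round $i$ *good* if $Q_i(a_i,z_i)\ne0$. In a good round, multiply $Q_i$ by $X-x$ for each entry $(x,y)$ read in that round. The product obeys the degree bounds on $F$. It vanishes wherever $F$ has been seen, but not at $(a_i,z_i)$. Hence $z_{i+1}$ is conditionally uniform at the end of the round. The next round then fails to be good with probability at most $R/|\mathbb K|$.

Round 1 is good, so round $R-1$ is good except with probability $R^2/|\mathbb K|\le9/q^4$. When it is good, the bit is uniform given the algorithm's view. A guess of the bit is thus correct with probability at most $\frac12(1+9/q^4)$, which is the claim. □

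#### 6.3.2 Storing the Table

Next we store the table so that reading a $\delta$ fraction of the storage exposes only $2q^{12}$ entries.

Identify $\mathbb F^{36}$ with $\mathbb K^3$ as vector spaces over $\mathbb F$. To each entry $e=(x,y)$ assign the affine subspace
$$\Gamma_e=\{(\kappa_1,\kappa_2,\kappa_3)\in\mathbb K^3:\kappa_2=x\kappa_1+y\}.$$
Each $\Gamma_e$ has density $q^{-12}$ in $\mathbb F^{36}$, and two distinct ones intersect in density at most $q^{-24}$. By inclusion–exclusion, any $q^{12}$ of them cover at least half of $\mathbb F^{36}$.

Let $d=\lfloor q/(300C)\rfloor$. Let $\mathcal P$ be the space of polynomials over $\mathbb K$ of total degree at most $3d$ in the 37 variables $(t,\xi)$, where $\xi=(\xi_1,\dots,\xi_{36})$. For coefficients $b_{e,\xi}\in\mathbb K$, define
$$L_e(G)=\sum_{\xi\in\Gamma_e}b_{e,\xi}\,G(0,\xi),\qquad L(G)=(L_e(G))_{e\in\mathcal E}.$$

**Lemma 5.** *The coefficients can be fixed so that the following hold.*

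*(a) The map $L:\mathcal P\to\mathbb K^{\mathcal E}$ is onto.*

*(b) Let $G\in\mathcal P$ be uniform subject to $L(G)=F|_{\mathcal E}$. Any algorithm that reads at most $\delta|V|$ values of $G$ on $V$ can be simulated exactly by reading at most $2q^{12}$ entries of $F$.*

*Proof.* Put $D_1=\binom{d+36}{36}$ and $D_2=\binom{2d+36}{36}$. Using $\binom ab\ge(a/b)^b$ and $d\ge36$, we obtain
$$\binom{d+37}{37}>\delta q^{37},\qquad D_1\ge\delta q^{36}\ge q^{35},\qquad D_2\ge(3/2)^{36}D_1\ge16D_1.\tag{2}$$

*Choice of coefficients.* Let $\mathcal H$ be the space of polynomials in $\xi$ of degree at most $2d$. Since $2d<q$, there is a set of $D_2$ points of $\mathbb F^{36}$ on which $\mathcal H$ takes arbitrary values. Every translate of this set has the same property. Averaging over translates shows that the restriction of $\mathcal H$ to a set of density $\lambda$ has dimension at least $\lambda D_2$.

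Choose the coefficients independently and uniformly. Fix a nonzero $c\in\mathbb K^{\mathcal E}$ and a nonzero polynomial $Q_0(\xi)$ of degree at most $d$. Consider the event
$$\sum_ec_eL_e(Q_0H)=0\quad\text{for all }H\in\mathcal H.\tag{3}$$
The left side is a linear combination of values of $H$. Its coefficients are independent and uniform on the set
$$\Big(\bigcup_{e:\,c_e\ne0}\Gamma_e\Big)\setminus\{\xi:Q_0(\xi)=0\},$$
and zero elsewhere. If this set has density $\lambda$, then (3) has probability at most $|\mathbb K|^{-\lambda D_2}$.

For $Q_0=1$ we have $\lambda\ge q^{-12}$. By (2), the probability that (3) holds for some $c\ne0$ is at most $|\mathbb K|^{q^{21}-q^{23}}$.

Suppose instead that $c$ has at least $q^{12}$ nonzero coordinates. The Schwartz–Zippel lemma gives $\lambda\ge\frac12-d/q\ge\frac14$. The probability that (3) holds for some such $c$ and some $Q_0$ is at most $|\mathbb K|^{q^{21}+D_1-D_2/4}\le|\mathbb K|^{-2D_1}$.

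Fix coefficients for which neither of these two events occurs. Excluding the first makes the $L_e$ linearly independent, which proves (a).

*Exposed entries.* For $Z\subseteq V$ with $|Z|\le\delta|V|$, let $\mathcal P_Z$ be the subspace of $\mathcal P$ that vanishes on $Z$. Let $N(Z)=L(\mathcal P_Z)^\perp\subseteq\mathbb K^{\mathcal E}$, and let $E(Z)$ be the union of the supports of the vectors in $N(Z)$. The set $E(Z)$ grows with $Z$.

By (2), some nonzero $Q(t,\xi)$ of degree at most $d$ vanishes on $Z$. Since $t\ne0$ on $V$, we may divide by a power of $t$ and assume that $Q_0=Q(0,\cdot)$ is nonzero. For every $H\in\mathcal H$ we have $QH\in\mathcal P_Z$ and $L(QH)=L(Q_0H)$. Thus every $c\in N(Z)$ satisfies (3), and so has fewer than $q^{12}$ nonzero coordinates. A uniform vector of $N(Z)$ is nonzero at each coordinate of $E(Z)$ with probability at least $1/2$. Hence $|E(Z)|\le2q^{12}$.

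*Simulation.* If two vectors in $\mathbb K^{\mathcal E}$ agree on $E(Z)$, their difference is orthogonal to $N(Z)$. It therefore equals $L(G')$ for some $G'\in\mathcal P_Z$. Adding $G'$ is a bijection between the two corresponding fibres of $L$, and it preserves all values on $Z$. So the distribution of $G|_Z$ depends only on $F|_{E(Z)}$.

To answer a read at $v$ after reads at $Z$, the simulator reads the new entries in $E(Z\cup\{v\})$. It then samples $G(v)$ from its conditional distribution given the earlier answers. This proves (b). □

#### 6.3.3 Concealing the Selected Entries

A *curve* is a polynomial map $\gamma:\mathbb F\to\mathbb F^{36}$ of degree at most 36. It *starts* at $\gamma(0)$.

Given $F$, for every $e\in\mathcal E(F)$ and every $\xi\in\Gamma_e$, independently draw a uniform curve starting at $\xi$. There are $q^9q^{24}=q^{33}$ such curves. Define
$$P=\{(t,\gamma(t)):t\ne0,\ \gamma\text{ is a drawn curve}\}.$$
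The values of a drawn curve at any 36 distinct nonzero arguments are independent and uniform, whatever its starting point.

Let $\Gamma(F)=\bigcup_{e\in\mathcal E(F)}\Gamma_e$. Call the draw *regular* if every curve $\gamma$ that starts outside $\Gamma(F)$ has $(t,\gamma(t))\in P$ for at most $q/2$ values of $t$.

**Lemma 6.** *For every $F$, the draw is regular with probability at least $1-q^{-3}$.*

*Proof.* Fix a curve $\gamma$ starting outside $\Gamma(F)$. It agrees with each drawn curve at no more than 36 arguments. To violate regularity, it must therefore meet more than $q/72$ drawn curves at nonzero arguments.

These meetings are independent events whose probabilities sum to at most $q^{33}\cdot q\cdot q^{-36}=q^{-2}$. The violation has probability at most $(q^{-2})^{q/72}$. There are $q^{36\cdot37}$ curves, and $q/36\ge36\cdot37+3$. A union bound finishes the proof. □

**Lemma 7.** *Let $\gamma$ be a uniform curve with a given starting point. An algorithm that asks at most $q^{35}$ questions of the form "is $\gamma(t)=\xi$?", with $t\ne0$, has advantage at most $19q^{-36}$ between any two starting points.*

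*Proof.* Put $M=q^{35}$. We may assume that the algorithm is a decision tree that asks exactly $M$ distinct questions on every path. A leaf is determined by the positions of its positive answers.

The probability that $j\le36$ specified distinct questions all have positive answers is either $0$ or $q^{-36j}$. It does not depend on the starting point.

Consider a leaf with $j<36$ positive answers. Apply the Bonferroni inequalities to its negative answers, truncating at orders $35-j$ and $36-j$. They confine the probability of the leaf to an interval of length at most $M^{36-j}q^{-36\cdot36}$, and this interval does not depend on the starting point. There are at most $M^j$ such leaves. The absolute differences in probability, summed over all leaves with $j<36$, are therefore at most $36q^{-36}$.

A union bound over the positions of the first 36 positive answers shows that the remaining leaves have total probability at most $M^{36}q^{-36\cdot36}=q^{-36}$, for either starting point. The total variation distance is at most $(36+2)q^{-36}/2$. □

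*Proof of Proposition 2.* To sample from $\mathcal W_\beta$, draw $F$ conditioned on having bit $\beta$. Draw $G$ as in Lemma 5, and draw the curves conditioned on regularity. Output $(G|_V,P)$.

Property (W1) holds because $|P|\le q^{33}(q-1)=|V|/q^3$.

For (W2), take $e$ from Lemma 3, and renumber so that $e\in\mathcal E(F^1)$. Since $L_e(G^i)\ne L_e(G^*)$, the polynomial $(G^i-G^*)(0,\cdot)$ is not identically zero on $\Gamma_e$. By Schwartz–Zippel, it vanishes on at most a fraction $3d/q\le1/(100C)$ of $\Gamma_e$. Since $e\notin\mathcal E(F^*)$, the set $\Gamma(F^*)$ covers at most a fraction $q^9q^{-12}$ of $\Gamma_e$. So there is $\xi\in\Gamma_e\setminus\Gamma(F^*)$ with $G^i(0,\xi)\ne G^*(0,\xi)$ for all $i$.

Let $\gamma$ be a curve of the first word that starts at $\xi$. Each polynomial $(G^i-G^*)(t,\gamma(t))$ is nonzero and has degree at most $108d$. Together they have at most $0.36q$ roots. By regularity, at most $q/2$ values of $t$ give a point of $P^*$. Some nonzero $t$ avoids all these values, and $v=(t,\gamma(t))$ is the required position.

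For (W3), first remove the conditioning on regularity. By Lemma 6, this changes each output probability by at most $q^{-3}$. Next move the starting points of the $q^{33}$ curves to the origin, one at a time. With everything else fixed, a membership test amounts to one question about the curve being moved. By Lemma 7, the total change is at most $19q^{-3}$.

Now $P$ is independent of $(F,G)$. Lemmas 5 and 4 bound the remaining advantage by $9q^{-4}$. The original advantage is at most $40q^{-3}+9q^{-4}\le1/q$. □

### 6.4 Encoding a Bit in the Processing Times

For $0\le k\le C$, set
$$q_k=2^{40^{C+k}},\qquad\theta_k=q_k^3,\qquad\ell=12(C+1)2^C40^{2C},\qquad\Lambda=4\ell/\delta.$$
Since $\Lambda=2^{O(C)}$, for large $C$ we have
$$\Lambda^{C+2}\le q_0.\tag{4}$$
In particular, Proposition 2 applies with every $q_k$.

Every alphabet of at most $q_C^{12}$ letters has a *separating map* $\varphi$ into $\{0,1\}^\ell$. By this we mean that, for any letter and any $C$ or fewer other letters, there is a coordinate in which each of the others differs from the first. Indeed, a random map fails with probability at most $q_C^{12(C+1)}e^{-\ell2^{-C}}<1$.

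For a vector $u$ with coordinates in $\{\theta_1,\dots,\theta_k,\infty\}$, let $S(u)$ be its set of infinite coordinates. A *probe* of coordinate $j$ at level $i\in\{1,\dots,k\}$ has price $\theta_i$ and reports whether $u_j\le\theta_i$.

We first record a way to answer probes without knowing which of two distributions is in use. It is a form of the coupling in [14].

**Lemma 8.** *Suppose that probes of total price at most $B$ give advantage at most $\eta$ between $\mathcal U_0$ and $\mathcal U_1$. There is a randomized responder that answers probes exactly as a sample from $\mathcal U_\beta$ would, but looks at $\beta$ only after a moment called its opening. For either $\beta$ and any probing strategy, the probability that it opens while the total price is at most $B$ is at most $\eta$.*

*Proof.* For a transcript $\pi$, let $p_\beta(\pi)$ be the probability that $\mathcal U_\beta$ gives the recorded answers. Let $p(\pi)=\min\{p_0(\pi),p_1(\pi)\}$ if the price of $\pi$ is at most $B$, and let $p(\pi)=0$ otherwise. For any next probe, $\sum_ap(\pi a)\le p(\pi)$, where $a$ ranges over its answers.

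While closed, the responder gives answer $a$ and stays closed with probability $p(\pi a)/p(\pi)$. With the remaining probability it opens. Once open, including on the probe at which it opens, it answers $a$ with probability proportional to $p_\beta(\pi a)-p(\pi a)$.

By induction, it produces $\pi$ and is closed with probability $p(\pi)$. It produces $\pi$ and is open with probability $p_\beta(\pi)-p(\pi)$. So its answers have the right distribution.

For a deterministic strategy stopped before it exceeds $B$, the probability of opening is $1-\sum_\pi p(\pi)$, summed over final transcripts. This is the total variation distance between the two transcript distributions, which is at most $\eta$. Averaging covers randomized strategies. □

**Lemma 9.** *For each $0\le k\le C$, there are distributions $\mathcal U^k_0,\mathcal U^k_1$ on $\{\theta_1,\dots,\theta_k,\infty\}^{s_k}$, with $s_k\le q_k^{38}$, such that:*

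- **(U1)** *The finite coordinates always sum to at most $ks_k$.*
- **(U2)** *If $u^*$ is in the support of $\mathcal U^k_\beta$ and $u^1,\dots,u^k$ are in the support of $\mathcal U^k_{1-\beta}$, then $S(u^*)\not\subseteq S(u^1)\cup\dots\cup S(u^k)$.*
- **(U3)** *Probes of total price at most $\Lambda^{C+1-k}s_k$ give advantage at most $\Lambda^k/q_0$ between $\mathcal U^k_0$ and $\mathcal U^k_1$.*

*Proof.* For $k=0$, let both distributions consist of a single infinite coordinate.

For $k\ge1$, use Proposition 2 with $q=q_k$, and fix a separating map $\varphi$ on $\mathbb K$. Sample from $\mathcal U^k_\beta$ as follows.

1. Draw $(G,P)$ from $\mathcal W_\beta$.
2. For each $v\in V$ and $\iota\in\{1,\dots,\ell\}$, independently draw a vector from $\mathcal U^{k-1}_{\varphi(G(v))_\iota}$. Call it *copy* $(v,\iota)$.
3. In every copy with $v\in P$, replace $\infty$ by $\theta_k$. Concatenate all the copies.

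By (4) and induction,
$$\Lambda^{C+1-k}\ell s_{k-1}\le q_0\,q_{k-1}^{38}\le q.\tag{5}$$
Hence $s_k=|V|\ell s_{k-1}\le q^{38}$. By (W1), Step 3 adds at most $\theta_ks_k/q^3=s_k$ to the sum of the finite coordinates. This proves (U1).

For (U2), apply (W2) to the underlying words to obtain a position $v$. Choose $\iota$ so that $\varphi(G^i(v))_\iota\ne\varphi(G^*(v))_\iota$ for all $i$, and consider copy $(v,\iota)$. Step 3 leaves this copy of $u^*$ unchanged. For at least one $u^i$, Step 3 removes all its infinite coordinates. The other $k-1$ vectors were drawn there with the bit opposite to that of $u^*$, and Step 3 can only shrink their sets of infinite coordinates. The induction hypothesis gives an uncovered coordinate.

For (U3), we simulate a probing algorithm using the two kinds of access in (W3). Give each copy its own responder from Lemma 8, with
$$B=\Lambda^{C+2-k}s_{k-1},\qquad\eta=\Lambda^{k-1}/q_0.$$
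Pass each probe of level less than $k$ to the appropriate responder. For a level-$k$ probe in copy $(v,\iota)$, test whether $v\in P$. If so, answer yes. Otherwise pass on a probe of level $k-1$, or answer no if $k=1$. Read $G(v)$ only when a responder at $v$ opens. This simulation is exact.

By (5), the number of membership tests is at most
$$\Lambda^{C+1-k}s_k/q^3\le|V|/q^2\le q^{35}.$$
The number of responders that receive probes of total price more than $B$ is at most $\ell|V|/\Lambda=\delta|V|/4$.

Now fix $(G,P)$ and all randomness except that of one responder. The rest of the system is then a probing strategy for that responder. So it opens within its budget with probability at most $\eta$. By Markov's inequality, more than $\delta|V|/2$ responders open within budget with probability at most $2\ell\eta/\delta=\Lambda\eta/2$.

Stop the simulation and output 0 if it needs more than $\delta|V|$ reads of $G$. For either $\beta$, this lowers the probability of outputting 1 by at most $\Lambda\eta/2$. By (W3), the original advantage is at most $1/q+\Lambda\eta/2\le\Lambda^k/q_0$. □

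### 6.5 Randomized Algorithms

**Theorem 4.** *For $\rho=0$ and all $n$ and $m$, every randomized algorithm has competitive ratio $\Omega(\log\log\nu)$ over monotone subadditive costs.*

*Proof.* **The instance.** Fix a separating map $\varphi$ on $\{1,\dots,8C\}$. A *block* has $n_0=\ell s_C$ tasks. To generate it, choose a uniform *secret* $\sigma\in\{1,\dots,8C\}$, and concatenate independent samples from $\mathcal U^C_{\varphi(\sigma)_\iota}$ for $\iota=1,\dots,\ell$.

For every vector $u$ that can arise from secret $\sigma$, declare $S(u)$ to be a *basic set with label $\sigma$*. The separating property and (U2) give:

> $(\ast)$ If $u$ arises from secret $\sigma$, every cover of $S(u)$ by at most $C$ basic sets includes one with label $\sigma$.

Take $m$ independent blocks, and put $W=Cn_0$. For a set $A$ of tasks, let $\tau_b(A)$ be the least number of basic sets covering its part in block $b$, or $\infty$ if there is no cover. Define
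$$f(A)=W\max_b\min\{C+1,\tau_b(A)\}.$$
This function is monotone and subadditive, and it does not depend on the random choices. Replace each infinite processing time by $2(C+1)W+\theta_C$, and call these tasks *long*.

Offloading all long tasks costs $W$. By (U1), the remaining tasks of each block fit on one processor in time $W$. Hence $\Upsilon^*\le2W$.

**The algorithm's cost.** Fix a deterministic algorithm. Call a block *solved* if it receives less than $2(C+1)W$ local processing and its offloaded tasks can be covered by at most $C$ basic sets. We claim that each block is solved with probability at most $1/4$.

Fix the other blocks. Simulate the algorithm until it ends or this block has received $2(C+1)W$ processing. Probe task $j$ of the block at level $i$ when its accumulated processing reaches $\theta_i$. These probes determine every completion in the block. Since $\theta_{i+1}\ge2\theta_i$, their total price is at most
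$$4(C+1)W=4C(C+1)\ell s_C\le\Lambda s_C.$$

If the block is solved, output the labels of a cover of its offloaded tasks by at most $C$ basic sets, chosen by a fixed rule. Otherwise output an empty list. In a solved block every long task has been offloaded. By $(\ast)$, the list then contains $\sigma$.

Replace the $\ell$ samples of the block by samples from $\mathcal U^C_0$, one at a time. By (U3) and (4), the probability that the list contains $\sigma$ changes by at most $\ell\Lambda^C/q_0\le1/8$. After the replacements the list is independent of $\sigma$, so this probability is at most $C/(8C)=1/8$. The claim follows.

If $\Upsilon<(C+1)W$, then every block has a cover by at most $C$ basic sets, and the total local processing is less than $m(C+1)W$. At least half of the blocks are then solved. By Markov's inequality, this happens with probability at most $1/2$. Therefore
$$\mathbb E[\Upsilon]\ge(C+1)W/2.$$
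By Yao's principle, every randomized algorithm has ratio at least $(C+1)/4$.

Finally, $n_0\le q_C^{39}$, so $\log\log n_0\le11C+6$. We can thus ensure $mn_0\le n$ with $C=\Theta(\log\log\nu)$. □

Theorems 1, 3 and 4 together give the optimal ratios stated in the abstract.

**Remark 1:** When $\rho>0$, the time that a task spends at the cloud reveals its length. The proof of Theorem 4 does not allow for this source of information. For $0<\rho<1/m$ we claim only the upper bounds.

## 7 Extension to Known Remote Processors

Suppose now that the $m$ local processors are joined by any number of unrelated processors. Task $j$ has a known processing time $p_{ij}>0$ on each such processor $i$, which need bear no relation to $u_j$. The objective is the makespan of the whole system.

We use the rounding theorem of Lenstra, Shmoys and Tardos [15]: if a fractional assignment has load at most $L$ on every processor and uses only pairs with $p_{ij}\le T$, then some integral assignment has makespan at most $L+T$.

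**Theorem 5.** *This problem has a deterministic algorithm whose competitive ratio is an absolute constant, independent of $n$, $m$ and the number of known processors.*

*Proof.* Let $f(S)$ be the optimal makespan of $S$ on the known processors. This function is monotone and subadditive. Use rule (X) with $\rho=0$, and let $T\ge\Upsilon^*$.

The set $B$ is $\frac12$-coverable, say by $\mu$. Draw $S\sim\mu$ and schedule it optimally on the known processors. For $j\in B$, let $x_{ij}$ be the probability that $j$ is assigned to $i$, conditional on $j\in S$. This fractional assignment has load at most $2T$ and uses only pairs with $p_{ij}\le T$. Hence $f(B)\le3T$. With the marked tasks, the batch costs at most $4T$. The attempt therefore has constant quality, and Proposition 1 gives $\Upsilon=O(\Upsilon^*)$.

Hold the offloaded tasks until local processing ends, and then schedule them optimally on the known processors. The resulting makespan is at most $\Upsilon$. Moreover, $\Upsilon^*$ is at most twice the optimal makespan of the whole system. □

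## 8 Conclusion

We have determined the competitive ratio of offloading with unknown processing times and monotone subadditive costs. It is $\Theta(\log\nu/\log\log\nu)$ for deterministic algorithms and $\Theta(\log\log\nu)$ for randomized algorithms, with the worst case attained at $\rho=0$. The ratio is constant for XOS costs and for known unrelated processors, so the growth comes from costs that lack this fractional structure. Two questions remain open: whether timing information from a cloud with $0<\rho<1/m$ permits a smaller randomized ratio, and what can be achieved for non-additive costs with a bounded number of restarts per task.
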